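# Orienting Causal Mixtures: Hard Instances and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effect of one variable on another differs between hidden subpopulations, the causal direction can become identifiable even under Gaussian noise. We ask how much data this takes. We study two-variable causal mixture models with bounded parameters and a common noise variance, in which a latent variable selects one of $K$ intercept–slope pairs. For a Gaussian cause and slopes of standard deviation at least $\delta$, the minimax sample size is $(\Theta(1)/\delta)^{\max\{4,2K-2\}}$. This holds uniformly in $K$, for $\delta$ below an absolute constant. Detecting the mixture takes only $O_K(\delta^{-4})$ samples. If all $K$ slopes are pairwise $\delta$ apart and each regime has probability at least $w\le 1/(2K)$, the exponent of $1/\delta$ as $\delta\to0$ drops to $\Theta(\min\{\sqrt K,\log(1/w)\})$. For balanced regimes it is thus $\Theta(\log K)$, and it remains so when the cause has its own independent mixing variable. When cause and effect may share a mixing variable, it is at least $\lfloor\sqrt{2K}\rfloor$, even for equally likely regimes.

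## 1 Introduction

Hidden heterogeneity usually obstructs causal discovery, but it can also help. A linear Gaussian edge cannot be oriented from observations, whereas an edge whose coefficients switch between hidden regimes typically can.

Consider an exposure $X$ and a biomarker $Y$ in a population with several unrecorded genotypes. Each genotype has its own baseline and its own sensitivity to the exposure. An analyst may find overwhelming evidence that the sensitivities differ. It is tempting to conclude that the same sample also reveals which variable is the cause.

Mameche et al. [2025] formalize this setting as a causal mixture model, in which each mechanism is a mixture of linear regressions. Their Theorem 3.3 states that, for almost all parameters, a latent-aware BIC eventually prefers the true edge to its reversal. It rests on the non-Gaussianity of the mixture and gives no sample size. We determine how far such a guarantee can be made quantitative, for this score or any other.

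**The Cost of Orientation** Let $K$ bound the number of regimes and let $\delta$ measure how much the slopes differ. For a Gaussian cause, non-Gaussianity is visible after $\delta^{-4}$ samples. Orientation can require $\delta^{-(2K-2)}$ samples, because the intercepts can mask the asymmetry that the slopes create. We show that this rate is exact. We then find, up to constant factors in the exponent, how much is gained by separating the slopes and by balancing the regimes. Finally, we show that the gain from balance survives an independent mixing variable at the cause, but not a shared one.

All proofs are in the appendix.

## 2 Causal Model

We use the mechanism in Eq. (1) of Mameche et al. [2025], with regime-specific intercepts and one noise variance. An *edge model* $X\to Y$ is

$$X=U+sN_1,\qquad Y=A+BX+\sigma N_2. \tag{1}$$

Here $U=u_{Z_X}$ and $(A,B)=(a_{Z_Y},b_{Z_Y})$, where the mixing variables $Z_X,Z_Y$ each take at most $K\ge2$ values, called *regimes*. The noises $N_1,N_2$ are standard normal, independent of each other and of $(Z_X,Z_Y)$.

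**Assumption 1 (Bounded Parameters).** We have $s,\sigma\in[\frac12,1]$, $b_k\in[\frac14,\frac34]$ and $|u_k|,|a_k|\le\sqrt K$.

The cause is *unmixed* if $U$ is constant. It is *independently mixed* if $Z_X$ is independent of $Z_Y$, and it has a *shared* mixing variable if $Z_X=Z_Y$. The first case is contained in both others. It is the comparison between the correct and the reversed edge in Fig. 3 of Mameche et al., without further parents.

**Model Classes** We consider the following sets of laws of $(X,Y)$.

- $\mathcal F(K,\delta)$ consists of the edge models with unmixed cause and $\operatorname{Var}B\ge\delta^2$.
- For $2\le L\le K$ and $0<w\le1/(2K)$, the class $\mathcal F(K,L,w,\delta)$ consists of the edge models with unmixed cause in which every regime has probability at least $w$ and some $L$ slopes are pairwise at least $\delta$ apart.
- $\mathcal F^{\rm ind}(K,L,w,\delta)$ and $\mathcal F^{\rm sh}(K,L,w,\delta)$ are defined likewise, with an independently mixed cause and a shared mixing variable, respectively.

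Write $P^\top$ for the law $P$ with its two coordinates exchanged.

**Problem 1.** *Given a class $\mathcal F$, find the least sample size $n(\mathcal F)$ at which some rule outputs $X\to Y$ under every $P\in\mathcal F$, and $Y\to X$ under every $P^\top$, each with probability at least $2/3$.*

The direction is identifiable throughout these classes. In the forward model, $Y$ is a Gaussian mixture whose variances $s^2b_k^2+\sigma^2$ are not all equal. In a backward model they are all equal, and finite Gaussian mixtures are identifiable [Teicher, 1963].

With the other parameters fixed, let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $\log n(\mathcal F)/\log(1/\delta)$ as $\delta\to0$. Throughout, $c,C>0$ are absolute constants that may change between occurrences. Subscripts indicate any dependence on parameters.

## 3 Theory

Detecting the mixture is comparatively easy. For an unmixed cause, the joint fourth cumulant of $(X,X,Y,Y)$ equals $2s^4\operatorname{Var}B$. Hence $O_K(\delta^{-4})$ samples distinguish $\mathcal F(K,\delta)$ from linear Gaussian models. For $K\ge4$, orientation is strictly harder.

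**Theorem 3.1 (Exact Rate).** *For all $K\ge2$ and $0<\delta\le c$,*

$$(c/\delta)^{\kappa}\le n(\mathcal F(K,\delta))\le(C/\delta)^{\kappa},\qquad \kappa=\max\{4,\,2K-2\}.$$

The hard instance for $K\ge3$ is explicit. Let $X$ be standard normal, $\sigma^2=\frac12$ and $h=3\delta$. Half of the population has slope $\sqrt{1/2}$ and intercept $0$. The other half has slope $\sqrt{1/2-h}$, and its intercepts follow the $(K-1)$-point Gauss–Hermite approximation of $\mathcal N(0,h)$. The intercepts restore the variance that the smaller slope removes. Each half then closely resembles a standard bivariate normal, which is symmetric in $X$ and $Y$.

This instance repeats a slope and has rare regimes. Both features matter.

**Theorem 3.2 (Separation and Balance).** *For $\mathcal F(K,L,w,\delta)$,*

$$c\,\psi\le\kappa_-\le\kappa_+\le C\psi,\qquad \psi=\min\Big\{\frac KL+\sqrt K,\ \log\frac1w\Big\}.$$

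The square root comes from counting. To hide its direction, the law of intercept and slope must approximately integrate polynomials in two variables. When the slopes are distinct, matching up to degree $r$ takes about $r^2$ regimes.

We next allow the cause to be mixed as well.

**Theorem 3.3 (Independent and Shared Mixing).**

1. *For $\mathcal F^{\rm ind}(K,L,w,\delta)$, we have $c\,\psi\le\kappa_-\le\kappa_+\le C\log(1/w)$.*
2. *For $\mathcal F^{\rm sh}(K,L,w,\delta)$, we have $\kappa_-\ge\lfloor\sqrt{2K}\rfloor$. This holds even if all regimes have probability $1/K$ and all $K$ slopes are pairwise $\delta$ apart.*

The table summarizes the exponents. Lower bounds pass from the first column to the others by inclusion.

| Restriction | Unmixed cause | Independent mixing | Shared mixing |
|---|---|---|---|
| $\operatorname{Var}B\ge\delta^2$ | $\max\{4,2K-2\}$ | $\ge\max\{4,2K-2\}$ | $\ge\max\{4,2K-2\}$ |
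| $L=K$, $w\le e^{-\sqrt K}$ | $\Theta(\sqrt K)$ | $\Omega(\sqrt K)$ | $\Omega(\sqrt K)$ |
| $L=K$, $w=1/(2K)$ | $\Theta(\log K)$ | $\Theta(\log K)$ | $\ge\lfloor\sqrt{2K}\rfloor$ |

The lower bounds extend to larger graphs. An edge $X\to Y$ is *covered* if the parents of $Y$ are exactly $X$ and the parents of $X$.

**Corollary 3.4.** *Let a DAG have a covered edge. The lower bounds above also hold for distinguishing causal mixture models on this DAG from those on the DAG with that edge reversed, when the stated restrictions are placed on that edge.*

Excluding a null set of parameters does not remove these bounds. For fixed $n$, the total variation distance between $n$-sample laws is continuous in the parameters. Each hard pair therefore has an open neighborhood of hard pairs, whose size depends on $n$.

## 4 Algorithm

One rule attains all our upper bounds. Define

$$d_D(P,Q)=\max_{i+j\le D}K^{-(i+j)/2}\,\big|\mathbb E_PX^iY^j-\mathbb E_QX^iY^j\big|.$$

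**Algorithm 1: Orient by Moments.** Given a class $\mathcal F$ and a degree $D$, form the empirical law $\hat P$. Output $X\to Y$ if $\inf_{P\in\mathcal F}d_D(\hat P,P)<\inf_{P\in\mathcal F}d_D(\hat P,P^\top)$, and $Y\to X$ otherwise.

**Lemma 4.1.** *Let $D\ge1$ and $0<\varepsilon\le1$. If $d_D(P,Q)\ge\varepsilon$ whenever $P,Q^\top\in\mathcal F$, then $n(\mathcal F)\le(C+CD/K)^D\varepsilon^{-2}$.*

We use $D=10K$ for the bounds in terms of $K$ and $L$, and $D=O(\log(1/w))$ for the bound in terms of $w$.

## 5 Related Work

**Mixtures and Causal Discovery** Non-Gaussian noise orients linear edges [Shimizu et al., 2006], and Hu et al. [2018] orient edges with mixed mechanisms. Kumar et al. [2024] separate a fixed number of interventional components with polynomially many samples. Nath and Yuan [2026] find the scale $n^{-1/4}$ for detecting two distinct slopes from cumulants. We know of no earlier minimax rates for orientation in the model of Mameche et al. [2025].

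**Moment Matching** We borrow several established tools. Gauss–Hermite approximation of a normal mixing law appears in Wu and Verdú [2010], and Hermite bounds on the $\chi^2$-divergence in Wu and Yang [2020]. Moment matrices are used to count components by Lindsay [1989] and to bound approximation errors by Ma et al. [2024]. Diakonikolas and Kane [2020] count polynomials that vanish on the components. They also give lower bounds for parameter estimation in mixtures of regressions, which do not concern the direction.

Ho and Nguyen [2016] describe the cancellation between means and variances in Gaussian mixtures by a polynomial system. Zhang and Zhang [2026] show that its order is $2K$. That system concerns the marginal of $Y$. Orientation imposes further equations on the joint law, and we obtain $2K-2$ for $K\ge3$.

Exponents of order $\log(1/w)$ are known for mixtures with a common covariance [Buhai and Steurer, 2023]. Diakonikolas et al. [2025] show that $k$ equally weighted points can match $\Theta(\log k)$ Gaussian moments, and no more. In Theorem 3.3 the covariances vary and both hypotheses are unknown mixtures, so we use a different argument.

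**Symmetric Mixtures** Mixing standard bivariate normals over their correlation gives a classical family of symmetric laws [Sarmanov and Bratoeva, 1967]. Our hard instances with unmixed cause approximate this family from within the identifiable model.

## 6 Conclusion

In a causal mixture, evidence of heterogeneity can arrive long before evidence of direction. For a Gaussian cause we determined the exact worst-case exponent, and its order under slope separation and balance. For mixed causes we showed that one shared mixing variable can make orientation much harder than two independent ones.

## References

R.-D. Buhai and D. Steurer (2023). Beyond parallel pancakes: quasi-polynomial time guarantees for non-spherical Gaussian mixtures. *COLT*.

I. Diakonikolas and D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.

I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee and T. Pittas (2025). On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251.

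N. Ho and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44.

S. Hu, Z. Chen, V. Partovi Nia, L. Chan and Y. Geng (2018). Causal inference and mechanism clustering of a mixture of additive noise models. *NeurIPS*.

A. Kumar, K. Shiragur and C. Uhler (2024). Learning mixtures of unknown causal interventions. *NeurIPS*.

B. Lindsay (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.

Y. Ma, Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

S. Mameche, J. Kalofolias and J. Vreeken (2025). Causal mixture models: characterization and discovery. *NeurIPS*.

A. Nath and M. Yuan (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.

O. Sarmanov and Z. Bratoeva (1967). Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory Probab. Appl.* 12.

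S. Shimizu, P. Hoyer, A. Hyvärinen and A. Kerminen (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.

H. Teicher (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* 34.

Y. Wu and S. Verdú (2010). The impact of constellation cardinality on Gaussian channel capacity. *Allerton*.

Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Y. Zhang and Q. Zhang (2026). Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

## A Preliminaries

Let $G$ be a standard normal variable independent of everything else, and put $\tau_i=\mathbb EG^i$. Let $\mathrm{He}_j$ be the monic Hermite polynomials. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. We use four standard facts; see Szegő [1975] for the last three.

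**(F1)** If $P,Q^\top\in\mathcal F$, then $n(\mathcal F)\ge1/(3\chi^2(Q\|P))$. Indeed, a successful rule forces $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\ge\frac13$, so $(1+\chi^2)^n\ge\frac{13}9$.

**(F2)** The $m$-point Gauss–Hermite law has nodes $|g_i|\le2\sqrt m$ and agrees with $G$ in all moments of degree below $2m$. Its weights satisfy $\omega_i\ge8^{-m}$, since Mehler's formula gives

$$\omega_i^{-1}=\sum_{j<m}\frac{\mathrm{He}_j(g_i)^2}{j!}\le2^{m-1}\sum_{j\ge0}\frac{\mathrm{He}_j(g_i)^2}{2^jj!}=\frac{2^m}{\sqrt3}e^{g_i^2/3}\le8^m.$$

**(F3)** A univariate polynomial of degree at most $d$ satisfies $\|f\|\le C^d(\int_0^1f^2)^{1/2}$. This follows by expansion in shifted Legendre polynomials.

**(F4)** (Markov–Lukács.) A polynomial of degree at most $2d+1$ that is nonnegative on $[0,1]$ equals $vp(v)^2+(1-v)q(v)^2$, with $\deg p,\deg q\le d$.

*Proof of Lemma 4.1.* Within each component, $X/\sqrt K$ and $Y/\sqrt K$ are Gaussian, with means at most $2$ in absolute value and variances at most $2/K$. By Hölder's inequality, each normalized monomial has second moment at most $\mathbb E(2+\sqrt{2/K}\,|G|)^{2D}\le(8+8D/K)^D$. By Chebyshev's inequality and a union bound, the stated sample size puts $\hat P$ at distance less than $\varepsilon/2$ from the true law with probability at least $2/3$. Algorithm 1 is then correct. ∎

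Put $b_0=1/\sqrt2$ and $\Sigma_0=\begin{pmatrix}1&b_0\\b_0&1\end{pmatrix}$.

**Lemma A.1.** *Let $r\ge2$ and $0<h\le c$. Let $P,Q$ be mixtures of at most $K$ bivariate Gaussians, whose means have norm at most $\sqrt{rh}$ and whose covariances are within $h$ of $\Sigma_0$ in operator norm. If their moments of degree below $r$ differ by at most $\eta$, then*

$$\chi^2(Q\|P)\le K(Ch)^r+C_{K,r}\,\eta^2.$$

*Proof.* Apply an affine map that turns the heaviest component of $P$ into the standard Gaussian density $\varphi$. Then $\chi^2\le K\|(p-q)/\varphi\|^2_{L^2(\varphi)}$. Every component becomes $g=\mathcal N(\mu,I+\Delta)$ with $|\mu|^2\le C_0rh$ and $\|\Delta\|_{\rm op}\le C_0h$, for an absolute constant $C_0$.

The Hermite coefficients $c_\alpha$ of $g/\varphi$ satisfy

$$\sum_\alpha c_\alpha z^\alpha=e^{\mu\cdot z+z^\top\Delta z/2},\qquad \sum_\alpha\alpha!\,c_\alpha^2=\int\frac{g^2}\varphi=\frac{e^{\mu^\top(I-\Delta)^{-1}\mu}}{\det(I-\Delta^2)^{1/2}}.$$

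Replacing $(\mu,\Delta)$ by $(\lambda\mu,\lambda^2\Delta)$ multiplies $c_\alpha$ by $\lambda^{|\alpha|}$. For $\lambda^2=1/(2C_0h)\ge1$, the rescaled sum is at most $\frac43e^r$. Hence

$$\sum_{|\alpha|\ge r}\alpha!\,c_\alpha^2\le\tfrac43(2eC_0h)^r.$$

By the triangle inequality, the part of $(p-q)/\varphi$ of degree at least $r$ has squared norm at most $(Ch)^r$. The remaining part is linear in the moment differences of degree below $r$, with coefficients bounded in terms of $r$. ∎

## B Proofs of the Lower Bounds

In B.1 and B.2 we take $U=0$, $s=1$, $\sigma^2=\frac12$ and $B=\sqrt{1/2-V}$, for a small random variable $V$. Given $(A,V)$, the pair $(X,Y)$ is Gaussian with mean $(0,A)$ and covariance $\begin{pmatrix}1&B\\B&1-V\end{pmatrix}$. A conditional moment of degree $d$ is thus a polynomial of degree at most $d$ in $A$, with coefficients smooth in $V$.

If $V\ge0$ and $A=\sqrt V\,G$, then given $V$ the pair is centered Gaussian with unit variances. Its law is symmetric in $X$ and $Y$, and we call it the *symmetric law* of $V$. Assumption 1 holds for all finite instances below once $h$ is small.

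### B.1 Few slopes

Let $V$ be uniform on $\{0,h,\dots,(L-1)h\}$. Put $A=\sqrt V\,g$, where $g$ is an independent $m$-point Gauss–Hermite variable. This model $P$ has $1+(L-1)m$ regimes, each of probability at least $8^{-m}/L$. Its $L$ slopes are pairwise at least $h/\sqrt2$ apart.

By (F2), $P$ agrees with the symmetric law in all moments of degree below $2m$, and hence so does $P^\top$. Lemma A.1, applied with $CLh$ in place of $h$, gives

$$\chi^2(P^\top\|P)\le\big(1+(L-1)m\big)(CLh)^{2m}. \tag{2}$$

*Lower bound in Theorem 3.1.* For $K\ge3$, take $L=2$, $m=K-1$ and $h=3\delta$. Then $\operatorname{Var}B\ge h^2/8\ge\delta^2$, and $|A|\le2\sqrt{mh}\le\sqrt K$ for $\delta\le c$. The bound follows from (2) and (F1).

For $K=2$, take $A=0$ and $V=\pm2\delta$ with equal probabilities. Then $\operatorname{Var}B\ge\delta^2$, all odd-degree moments vanish, and $\mathbb EX^2=\mathbb EY^2=1$. So Lemma A.1 applies to $P,P^\top$ with $r=4$ and $\eta=0$. ∎

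### B.2 Distinct slopes

Suppose that $m\ge1$, $2m^2\le K$ and $16^m\le1/w$. Choose integers $n_1,\dots,n_m$ with

$$2m\le n_i\le\omega_i/w,\qquad \sum_in_i=K.$$

These exist because $\omega_i/w\ge2^m\ge2m$ and $\sum_i\lfloor\omega_i/w\rfloor\ge2K-m\ge K$.

For $0\le l<n_i$, give regime $(i,l)$ the probability $\omega_i/n_i\ge w$ and the values

$$g=g_i,\qquad S=2+\cos(\theta_i+2\pi l/n_i),\qquad V=hS^2,\qquad A=\sqrt h\,Sg.$$

For generic phases $\theta_i$, the $K$ values of $S$ are distinct. Taking $h$ to be a suitable constant multiple of $\delta$ then separates all slopes by $\delta$.

Let $S_0=2+\cos\Theta$, with $\Theta$ uniform on the circle. Averaging over $n_i$ equally spaced angles is exact for trigonometric polynomials of degree below $n_i$. Therefore

$$\mathbb E[g^jS^k]=\mathbb EG^j\;\mathbb ES_0^k\qquad(j,k<2m).$$

Expand a conditional moment of $(X,Y)$ in powers of $\sqrt h$. The coefficient of $h^{k/2}$ is a linear combination of the terms $g^jS^k$ with $j\le k$. So the moments of $P$ of degree below $2m$ are within $O(h^m)$ of those of the symmetric law of $hS_0^2$. Lemma A.1 gives $\chi^2(P^\top\|P)=O(\delta^{2m})$, and thus $\kappa_-\ge2m$.

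*Lower bounds in Theorems 3.2 and 3.3(1).* Construction B.1 with $m=1$ and $h=2\delta$ always gives $\kappa_-\ge2$. We may therefore assume that $\psi$ is large.

If $L\le\sqrt K$, use B.1 with $h=2\delta$ and $m=\min\{\lfloor K/L\rfloor,\lfloor\frac12\log_8(1/w)\rfloor\}$. There are at most $K$ regimes, each of probability at least $\sqrt{w/K}\ge w$.

If $L>\sqrt K$, use B.2 with $m=\min\{\lfloor\sqrt{K/2}\rfloor,\lfloor\log_{16}(1/w)\rfloor\}$.

In both cases $\kappa_-\ge2m\ge c\psi$. The bound for $\mathcal F^{\rm ind}$ follows by inclusion. ∎

### B.3 A shared mixing variable

*Proof of Theorem 3.3(2).* Let $r=\lfloor\sqrt{2K}\rfloor$. Bivariate polynomials of degree at most $r-2$ form a space of dimension $r(r-1)/2\le K$. So we can choose points $p_1^0,\dots,p_K^0\in\mathbb R^2$ at which no nonzero such polynomial vanishes simultaneously. Put

$$\Delta_k=tk\begin{pmatrix}0&1\\1&2b_0+thk\end{pmatrix},$$

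and let $\Delta_k'$ be $\Delta_k$ with its diagonal entries exchanged. Define

$$P=\frac1K\sum_k\mathcal N(\sqrt h\,p_k,\Sigma_0+h\Delta_k),\qquad Q=\frac1K\sum_k\mathcal N(\sqrt h\,p_k^0,\Sigma_0+h\Delta_k').$$

Both $P$ and $Q^\top$ are edge models with a shared mixing variable. They have $s=1$, $\sigma^2=\frac12$ and slopes $b_0+thk$, and $u_k,a_k$ are determined by the component means.

Divide both moment generating functions by $e^{z^\top\Sigma_0z/2}$ and rescale $z$ by $\sqrt h$. We see that the moments of degree below $r$ agree if all Taylor coefficients of degrees $1,\dots,r-1$ vanish in

$$\sum_ke^{p_k\cdot z+z^\top\Delta_kz/2}-\sum_ke^{p_k^0\cdot z+z^\top\Delta_k'z/2}.$$

This is a polynomial system in $(p,t,h)$, solved by $(p^0,0,0)$. There its Jacobian in $p$ is that of the map $p\mapsto(\sum_kp_k^\alpha/\alpha!)_{1\le|\alpha|<r}$.

A left null vector of this Jacobian corresponds to a polynomial of degree below $r$, without constant term, whose gradient vanishes at every $p_k^0$. By the choice of points, this polynomial is zero. So the Jacobian has full row rank, and the implicit function theorem gives a solution $p$ near $p^0$ for all small $t$ and $h$.

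Fix such a $t>0$ and put $h=\delta/t$. The slopes are pairwise at least $\delta$ apart. Lemma A.1 gives $\chi^2(Q\|P)=O(\delta^r)$, and (F1) finishes the proof. ∎

### B.4 Larger graphs

*Proof of Corollary 3.4.* Draw $(X_0,Y_0)$ from either member of a hard pair. Generate the variables that precede the edge by fixed linear Gaussian mechanisms, and let $T$ be the vector of common parents. For fixed vectors $\alpha,\alpha'$, set $X=X_0+\alpha\cdot T$ and $Y=Y_0+\alpha'\cdot T$. Generate the remaining variables by fixed linear Gaussian mechanisms.

Under the forward law,

$$Y=A+BX+(\alpha'-B\alpha)\cdot T+\sigma N_2,$$

so we obtain a causal mixture model on the given DAG. The backward law likewise gives one on the DAG with the edge reversed. The same Markov kernel is applied in both cases, so the divergence cannot increase. ∎

## C Proofs of the Upper Bounds

### C.1 Unmixed causes

The main lemma says that closeness to a backward model forces the structure used in Appendix B. The intercept must resemble a Gaussian whose variance compensates for the slope. The *weighted degree* of a monomial $a^iv^k$ is $i+2k$.

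**Lemma C.1.** *Let $P$ and $Q^\top$ be edge models with unmixed causes, and let $\varepsilon=d_{10K}(P,Q)$. There are functions $\tilde A$ and $V\in[-6,1]$ of the regime of $P$, with $|V_k-V_l|\ge|b_k-b_l|/8$, and a random variable $W\in[0,1]$, such that:*

1. *$|\mathbb EV^k-\mathbb EW^k|\le C^K\varepsilon$ for $k\le2K+1$.*
2. *If $f(a,v)=\sum_ia^iq_i(v)$ has weighted degree at most $2K$ and $f(\tilde A,V)=0$ almost surely, then $\sum_i\mathbb E[W^iq_i(W)^2]\le C^K\varepsilon\|f\|^2$.*

*Proof.* Let $X\sim\mathcal N(u,s^2)$ under $P$ and $Y\sim\mathcal N(u',s'^2)$ under $Q$. Put $\hat X=(X-u)/s$ and $\hat Y=(Y-u')/s'$. Under $P$ we have $\hat Y=\hat A+\hat B\hat X+\hat\sigma N_2$, where

$$\hat A=(A+Bu-u')/s',\qquad \hat B=Bs/s'\in[\tfrac18,\tfrac32],\qquad \hat\sigma=\sigma/s'\in[\tfrac12,2].$$

Set $\tilde A=\hat A/\sqrt K$ and $V=1-\hat\sigma^2-\hat B^2$. The stated range and separation of $V$ follow from these bounds.

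*Step 1: constraints from the backward model.* Define $H_j$ by $e^{ya-y^2v/2}=\sum_jH_j(a,v)y^j/j!$. Conditioning on the regime gives

$$\mathbb E_P\,e^{x\hat X-x^2/2+y\hat Y-y^2/2}=\mathbb E\,e^{xy\hat B+y\hat A-y^2V/2}.$$

Comparing coefficients of $x^ly^{l+j}$ yields

$$\mathbb E[\hat B^lH_j(\hat A,V)]=\frac{j!}{(l+j)!}\,\mathbb E_P[\mathrm{He}_l(\hat X)\,\mathrm{He}_{l+j}(\hat Y)].$$

Under $Q$, the variable $\hat Y$ is standard normal, and $\mathbb E_Q[\mathrm{He}_l(\hat X)\mid\hat Y]$ is a polynomial of degree at most $l$. So the expectation on the right vanishes under $Q$ whenever $j\ge1$.

Recall that $\mathrm{He}_d(x)=\mathbb E(x+\mathrm iG)^d$. Hence, as a polynomial in $X/\sqrt K$, the function $\mathrm{He}_d(\hat X)$ has norm at most $\mathbb E(4\sqrt K+|G|)^d\le(C\sqrt K)^d$ for $d\le10K$. The same holds for $\hat Y$. Using $j!/(l+j)!\le1/l!$ and $K^l/l!\le e^K$, we get

$$|\mathbb E[\hat B^lH_j(\hat A,V)]|\le C^KK^{j/2}\varepsilon\qquad(j\ge1,\ 2l+j\le10K). \tag{3}$$

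*Step 2: moments of the intercept.* The generating function of $H_j$ gives

$$a^i=\sum_{j\le i,\ j\text{ even}}\binom ij\tau_jv^{j/2}H_{i-j}(a,v).$$

Suppose that $i+2k\le4K+2$. Substitute $(\hat A,V)$ and multiply by $V^k$. The factor $V^{k+j/2}$ is a polynomial in $\hat B$ of degree $2k+j$ and norm at most $C^K$. Since $2(2k+j)+(i-j)\le8K+4\le10K$, the bound (3) applies to every term with $j<i$. Also $\tau_j\le(5K)^{j/2}$. Therefore

$$\big|\mathbb E[\tilde A^iV^k]-\tau_iK^{-i/2}\,\mathbb EV^{k+i/2}\big|\le C^K\varepsilon\qquad(i+2k\le4K+2), \tag{4}$$

where the second term is read as zero for odd $i$.

*Step 3: positivity.* The variable $V$ may be negative, so it cannot yet serve as a variance. Let $F$ be a polynomial of degree at most $2K+1$ that is nonnegative on $[0,1]$. Write $F=vp^2+(1-v)q^2$ by (F4).

On $[0,1]$ we have $0\le vp^2\le\|F\|$, so (F3) gives $\|p^2\|\le C^K\|F\|$. Using $V\le1$, and then (4) with $i=2$,

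$$\mathbb EF(V)\ge\mathbb E[Vp(V)^2]\ge K\,\mathbb E[\tilde A^2p(V)^2]-C^K\varepsilon\|F\|\ge-C^K\varepsilon\|F\|.$$

For an arbitrary $F$ of degree at most $2K+1$, apply this to $F-\min_{[0,1]}F$. We obtain

$$\max_{\|F\|\le1}\ \min_\nu\Big(\int F\,d\nu-\mathbb EF(V)\Big)\le C^K\varepsilon,$$

where $\nu$ ranges over probability measures on $[0,1]$. The expression is bilinear in the coefficients of $F$ and the moments of $\nu$, and both range over compact convex sets. By the minimax theorem, a single $\nu$ works for all $F$. Taking $W\sim\nu$ and $F=\pm v^k$ proves the first claim.

*Step 4: vanishing polynomials.* By (4) and the first claim, the pairs $(\tilde A,V)$ and $(\sqrt{W/K}\,G,W)$ have moments within $C^K\varepsilon$ of each other up to weighted degree $4K$. Applying this to $f^2$ gives

$$\mathbb Ef(\sqrt{W/K}\,G,W)^2\le C^K\varepsilon\|f\|^2.$$

Given $W$, we are evaluating the polynomial $t\mapsto\sum_iW^{i/2}q_i(W)t^i$ at $G/\sqrt K$, whose density is at least $c^K$ on $[0,1]$. By (F3), the conditional second moment is at least $c^K\sum_iW^iq_i(W)^2$. This proves the second claim. ∎

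*Upper bound in Theorem 3.1.* Let $P,Q^\top\in\mathcal F(K,\delta)$. The pair $(\tilde A,V)$ takes at most $K$ values. So it is annihilated by some polynomial

$$f=f_0+f_*v+\sum_{i=1}^{K-1}f_ia^i,\qquad \|f\|=1,$$

as this family has $K+1$ coefficients. Lemma C.1(2) gives

$$\mathbb E(f_0+f_*W)^2+\sum_{i=1}^{K-1}f_i^2\,\mathbb EW^i\le C^K\varepsilon. \tag{5}$$

We have $\operatorname{Var}V\ge\delta^2/64$. By Lemma C.1(1), either $\varepsilon\ge c^K\delta^2$ or $\operatorname{Var}W\ge\delta^2/100$. In the second case,

$$\mathbb E(f_0+f_*W)^2\ge c\delta^2(f_0^2+f_*^2),\qquad \mathbb EW\ge\mathbb EW^2\ge\delta^2/100,$$

and $\mathbb EW^i\ge(\delta/10)^i$ for $i\ge2$ by Jensen's inequality. The squared coefficients of $f$ sum to at least $1/(K+1)$. Using (5), we obtain in either case

$$\varepsilon\ge c^K\delta^{\max\{2,K-1\}}.$$

Lemma 4.1 with $D=10K$ completes the proof. ∎

**Remark C.2.** Regime-specific intercepts are essential to the growth in $K$. If all $a_k$ are equal, then $1,\tilde A,\tilde A^2,V$ are polynomials of degree at most two in $B$, and so are linearly dependent. The argument above then gives $\varepsilon\ge c^K\delta^2$. Together with the two-regime instance of B.1, this shows that the exponent is $4$ for every $K$.

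*Upper bound in Theorem 3.2, first term.* Let $P,Q^\top\in\mathcal F(K,L,w,\delta)$. Put $J=\min\{L-1,\lceil\sqrt K\rceil\}$ and $I=\lfloor K/J\rfloor+1$. Since $IJ>K$, the pair $(\tilde A,V)$ is annihilated by some

$$f=\sum_{i<I}a^iq_i(v),\qquad \deg q_i<J,\qquad \|f\|=1.$$

Its weighted degree is at most $K/J+2J-2\le2K$.

Let $i'$ be the even number in $\{i,i+1\}$. Then $W^i\ge W^{i'}$, and $v^{i'}q_i(v)^2$ has degree at most $I+2J-2\le2K+1$. The two parts of Lemma C.1 give

$$\sum_{i<I}\mathbb E[V^{i'}q_i(V)^2]\le C^K\varepsilon.$$

At least $J+1$ values of $V$ are pairwise $\delta/8$ apart, so $J$ of these have absolute value at least $\delta/16$. By Lagrange interpolation, $|q_i|\ge c_K\delta^{J-1}\|q_i\|$ at one of those $J$ values. Each value has probability at least $w$, and $i'\le I$. Hence $\varepsilon\ge c_Kw\,\delta^{I+2J-2}$, and Lemma 4.1 yields

$$\kappa_+\le2(I+2J-2)\le4K/L+10\sqrt K.$$

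The other bound, $\kappa_+\le C\log(1/w)$, follows by inclusion from the next proof. ∎

### C.2 Independently mixed causes

*Upper bound in Theorem 3.3(1).* Let $P,Q^\top\in\mathcal F^{\rm ind}(K,L,w,\delta)$. Both laws are Gaussian mixtures with weights at least $w^2$.

Pool their components $\mathcal N(\mu,\Sigma)$. Let $M$ be the diameter of the set of means, and $h$ the diameter of the set of covariances in operator norm. The off-diagonal entries $s^2b_k$ show that $h\ge\delta/4$. For $z=(x,y)$, define

$$g_1(z)=\max_P\mu\cdot z-\max_Q\mu\cdot z,\qquad g_2(z)=\tfrac12\Big(\max_Pz^\top\Sigma z-\max_Qz^\top\Sigma z\Big),$$

where the maxima run over the components of the indicated law. We first show that, for an absolute constant $c_1\in(0,1]$,

$$\sup_{|z|=1}|g_1|\ge c_1M,\qquad \sup_{|z|=1}|g_2|\ge c_1h. \tag{6}$$

*Step 1: means.* By independence, the means of $P$ are the points $(u_i,a_k+b_ku_i)$ for all pairs $(i,k)$. Their convex hull is a possibly degenerate trapezoid, whose sides are vertical or have slope in $[\frac14,\frac34]$. For $Q$, the sides are horizontal or have slope in $[\frac43,4]$.

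The possible outer normals thus form two disjoint compact subsets of the circle. Fix a smooth function $\zeta$ on the circle, equal to $1$ on the first set and $-1$ on the second.

If $H$ is the support function of a polygon, viewed as a function of the angle, then $H''+H$ is the measure that places each side's length at its outer normal. (A segment counts as two sides.) Hence $\int g_1(\zeta''+\zeta)$ is the sum of the two perimeters, and both perimeters are at most $C\sup|g_1|$. Moreover, $\sup|g_1|$ is the Hausdorff distance between the two hulls. This proves the first part of (6).

*Step 2: covariances.* Let $\bar b$ and $\beta$ be the midpoint and length of the range of slopes of $P$. Let $\bar\Sigma$ be the average of the covariances at the two extreme slopes. Use primes for the corresponding quantities of $Q$. Since $s^2(x+by)^2+\sigma^2y^2$ is convex in $b$,

$$2g_2=z^\top(\bar\Sigma-\bar\Sigma')z+s^2\beta\,|y(x+\bar by)|-s'^2\beta'\,|x(y+\bar b'x)|.$$

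On the circle, the first absolute value is the only term that can have a kink at $(1,0)$. The second is the only one that can have a kink at $(0,1)$. So these two functions and $x^2,xy,y^2$ are linearly independent. By compactness of the range of $(\bar b,\bar b')$,

$$\sup|g_2|\ge c\big(\|\bar\Sigma-\bar\Sigma'\|_{\rm op}+\beta+\beta'\big)\ge c_1h.$$

*Step 3: a gap in the generating functions.* Let $\Phi_P$ be the moment generating function of $P$, and put $T_P(z)=\max_P(\mu\cdot z+z^\top\Sigma z/2)$. Define $\Phi_Q,T_Q$ likewise. For real $z$,

$$w^2e^{T_P}\le\Phi_P\le e^{T_P},$$

and similarly for $Q$. Furthermore,

$$|T_P-T_Q-g_1|\le h|z|^2/2,\qquad |T_P-T_Q-g_2|\le M|z|.$$

Set $\Lambda=24c_1^{-4}\log(1/w)$, and choose $R>0$ with $\max\{MR,hR^2\}=\Lambda$. There are two cases.

- If $MR\le c_1\Lambda/2$, then $hR^2=\Lambda$. The bound on $g_2$ gives $|T_P-T_Q|\ge c_1\Lambda/2$ at some point with $|z|=R$.
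- Otherwise, put $\rho=c_1^2/2$. The bound on $g_1$ gives $|T_P-T_Q|\ge\rho c_1^2\Lambda/2-\rho^2\Lambda/2=c_1^4\Lambda/8$ at some point with $|z|=\rho R$.

In both cases the gap is at least $3\log(1/w)\ge2\log(1/w)+1$. So at some real point with $|z|\le R$, one of $\Phi_P,\Phi_Q$ is at least $e$ times the other.

*Step 4: a gap in low-degree moments.* Let $\ell(z)=\mu\cdot z+z^\top\Sigma z/2$ be the exponent of one fixed component, and put

$$E(\xi)=e^{-\ell(R\xi)}\,(\Phi_P-\Phi_Q)(R\xi)=\sum_\alpha E_\alpha\xi^\alpha.$$

At $z=R\xi$ with real $|\xi|\le1$, every component exponent is within $2\Lambda$ of $\ell$. By Step 3, $|E|\ge e^{-2\Lambda}$ at one such point.

On the complex polydisc $|\xi_1|,|\xi_2|\le2$, every exponent is within $7\Lambda$ of $\ell$. Cauchy's estimate gives $|E_\alpha|\le2e^{7\Lambda}2^{-|\alpha|}$. For $D=\lceil C\Lambda\rceil$, the terms of degree above $D$ therefore contribute at most $e^{-2\Lambda}/2$, and

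$$\sum_{|\alpha|\le D}|E_\alpha|\ge e^{-2\Lambda}/2.$$

Each $E_\alpha$ with $|\alpha|\le D$ is $R^{|\alpha|}$ times a linear combination of moment differences of degree at most $D$. The coefficients are bounded in terms of $K$ and $D$. Since $R\le\sqrt{4\Lambda/\delta}$, we conclude that

$$d_D(P,Q)\ge c_{K,w}\,\delta^{D/2}.$$

Lemma 4.1 now gives $\kappa_+\le D\le C\log(1/w)$. ∎

## D Limitations

The upper bounds concern two variables under Assumption 1. Only the lower bounds are extended to larger graphs. Theorem 3.1 is uniform in $K$, whereas Theorems 3.2 and 3.3 concern exponents as $\delta\to0$ with $K,L,w$ fixed.

For an independently mixed cause, our bounds match in order only when $\log(1/w)=O(K/L+\sqrt K)$. For a shared mixing variable, we prove only lower bounds. Finally, we do not claim that Algorithm 1 is computationally efficient, or that the latent-aware BIC attains its rates.
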